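# Finite-time Set-consensus over Directed Networks with Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In set-consensus, each of $n$ nodes must obtain the messages of all the others, and a link forwards one message per round. The distributed Newton methods of Zhang, You and Başar perform this task in every iteration. Their guarantee is $n-1$ rounds on undirected networks, but up to $2n-2$ rounds on directed ones. We ask how many rounds one-way links really require. We show that $\lfloor 3n/2\rfloor-2$ rounds suffice on every strongly connected network, and that this number cannot be lowered for any $n$. We then prove that $\mathcal O(n/\kappa)$ rounds suffice if the node connectivity is $\kappa$, and $\mathcal O(n/\sqrt\lambda)$ rounds if the edge connectivity is $\lambda$. Both bounds are optimal in the worst case up to an absolute constant.

## 1. Introduction

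Some distributed methods for minimizing a sum $\sum_{i=1}^n f_i(\mathbf x)$ repeatedly carry out the exchange

$$\mathcal I_i(0)=\{\mathcal S_i\}\quad\longrightarrow\quad \mathcal I_i(T)=\{\mathcal S_1,\dots,\mathcal S_n\},\qquad i=1,\dots,n,\tag{1}$$

where $\mathcal S_i$ is the message of node $i$ and $\mathcal I_i(t)$ is the set of messages it holds after $t$ rounds. This task is called set-consensus, or all-to-all broadcast. In the Newton method DAN-LA of Zhang, You and Başar (2020), $\mathcal S_i$ contains a gradient and a rank-one Hessian correction. Adding corrections along the way would increase their rank, so the messages are relayed unchanged.

Their distributed selective flooding (DSF) completes (1) in $n-1$ rounds on an undirected spanning tree. On a directed network it becomes ordinary distributed flooding (DF). The guarantee is then $n+d_{\mathcal G}-1$ rounds, where $d_{\mathcal G}$ is the diameter (Oliva et al. 2017; see also Topkis 1985). This can be twice as large, and it stays above $n-1$ however well the network is connected. How much of this cost is caused by flooding, and how much by the one-way links themselves?

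Much more is known for undirected networks. Chandra et al. (2024) obtain $\mathcal O((n/\lambda)\log n)$ rounds under edge connectivity $\lambda$ by packing spanning trees of small diameter. Such packings are also studied by Ghaffari (2015), Chuzhoy et al. (2020) and Lee et al. (2026); see also Emdin et al. (2026) on broadcast times. For general directed networks, we know of no earlier improvement on the flooding bound. Table 1 gives a comparison.

**Table 1.** Rounds for set-consensus by forwarding.

| Literature | Networks | Rounds |
|---|---|---|
| Zhang et al. (2020) | Undirected | $n-1$ |
| Chandra et al. (2024) | Undirected, $\lambda$-edge-connected | $\mathcal O((n/\lambda)\log n)$ |
| Oliva et al. (2017) | Directed | $n+d_{\mathcal G}-1$ |
| **Theorem 1** | Directed | $\lfloor 3n/2\rfloor-2$, exact worst case |
| **Theorem 1** | Directed, balanced | $n-1$ |
| **Theorem 2(a)** | Directed, $\kappa$-node-connected | $\Theta(n/\kappa)$ in the worst case |
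| **Theorem 2(b)** | Directed, $\lambda$-edge-connected | $\Theta(n/\sqrt\lambda)$ in the worst case |

*Unlike DF and the method of Chandra et al., our schedules are computed from the topology, once for all iterations.*

There are two obstacles. The first is that a message may wait almost $n$ rounds at one edge and then still have far to travel. We handle this by circulating all messages on a closed trail that is close to every node.

The second is depth. High connectivity provides many edge-disjoint spanning out-trees (Edmonds 1973), but these may be very deep. In an undirected network, two nodes of a long path that share a neighbor give a shortcut. In a directed network, all such shortcuts may point backwards. We instead send each message to a small set of hubs, along a tree with very few edges. The main work is to show that these trees exist and can be spread evenly over the network.

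Section 2 defines the model. Sections 3 and 4 prove the upper bounds, Section 5 gives matching examples, and Section 6 concludes. Cited tools and one scheduling proof are in the appendices.

**Notation:** An edge $(u,v)$ *enters* a set $X$ if $u\notin X$ and $v\in X$, and $\rho(X)$ is the number of such edges. For edge weights $c$ and an edge set $F$, we write $c(F)=\sum_{e\in F}c_e$. The length of a shortest directed path from a set $H$ to a node $v$ is $\operatorname{dist}(H,v)$. All constants in $\mathcal O(\cdot)$ are absolute.

## 2. Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed network with $n\ge2$ nodes. It has no loops or parallel edges, although both $(u,v)$ and $(v,u)$ may be present. In each round, each edge $(u,v)$ may carry one message that $u$ held before that round. Nodes keep what they receive, and messages are neither split nor combined. Let $T(\mathcal G)$ be the least number of rounds in which (1) can be completed.

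**Assumption 1.** (a) $\mathcal G$ is strongly connected. (b) $\mathcal G$ is static and known to the nodes.

Given unique identifiers, the knowledge in (b) is obtained from one run of DF on the lists of out-neighbors. All nodes can then compute the same schedule.

The network is *balanced* if the in-degree of every node equals its out-degree. It is *$\kappa$-node-connected* if $n>\kappa$ and deleting fewer than $\kappa$ nodes leaves it strongly connected. By Menger's theorem, every ordered pair is then joined by $\kappa$ internally disjoint paths. It is *$\lambda$-edge-connected* if $\rho(X)\ge\lambda$ for all nonempty $X\subsetneq\mathcal V$.

A *closed trail* is a closed directed walk that repeats no edge. An *out-tree* is a tree directed away from its root. A *forest rooted at $H$* consists of disjoint out-trees that cover $\mathcal V$ and whose roots are exactly the nodes of $H$.

## 3. Set-consensus over Strongly Connected Networks

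We first find a central closed trail, and then build a schedule around it.

### 3.1 A Central Closed Trail

For a closed trail $W$, let $\operatorname{ecc}(W)=\max_v\operatorname{dist}(W,v)$. The following proof starts from the classical centroid argument for trees.

**Lemma 1.** *Every strongly connected network has a closed trail $W$ with $\operatorname{ecc}(W)\le\lfloor n/2\rfloor-1$.*

*Proof.* Let $m=\lfloor n/2\rfloor$, and take a spanning out-tree with root $r$. Let $z$ be a deepest node whose subtree $Z$ has at least $m$ nodes. The subtrees of the children of $z$ have at most $m-1$ nodes, so every node of $Z$ is within distance $m-1$ from $z$. If $Z=\mathcal V$, any cycle through $z$ will do.

Otherwise let $K=\mathcal V\setminus Z$, so that $|K|\le m+1$. Take a path from $z$ to $r$. Let $y$ be its last node in $Z$, and let $a$ be the first proper ancestor of $z$ that follows $y$ on this path. The tree path from $a$ through $z$ to $y$, followed by the part of this path from $y$ to $a$, is a cycle $C$. Every node of $K$ is reachable from $a$ inside $K$, by continuing to $r$ and descending the tree.

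If $\operatorname{ecc}(C)\le m-1$, we are done. If not, some $v\in K$ has $\operatorname{dist}(C,v)\ge m$. A path from $a$ to $v$ inside $K$ must then have the form $a=k_0,k_1,\dots,k_m=v$ and cover $K$. Consequently $|Z|=m$, and $C$ meets $K$ only at $a$.

Let $C'$ be a cycle through the edge $(a,k_1)$. All of $K$ is within distance $m-1$ from $C'$. If $C'$ lies in $K$, then $C$ and $C'$ share only $a$, and their union is the required trail. If $C'$ meets $Z$, consider the tree path from $a$ to any node of $Z$. It lies in $Z\cup\{a\}$, so at most $m-1$ of its nodes are outside $C'$. Hence $W=C'$ works. ∎

### 3.2 The Trail Forwarding Algorithm

Write the trail as a periodic sequence $(v_i)_{i\in\mathbb Z}$, and identify each node with its message.

> **Algorithm 1: Trail forwarding.** The three parts run concurrently.
>
> 1. *Collection.* Each node outside $W$ selects the first edge of a shortest path to $W$. For a node $u$ of $W$, the *block* $L_u$ lists $u$ and the nodes led to $u$ by these edges, in order of nondecreasing distance. For $j\ge2$, the $j$-th message of $L_u$ follows these edges without stopping, timed to arrive in round $j-1$.
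> 2. *Circulation.* Let $\Lambda_i$ be the concatenation of the blocks $L_u$, in the order in which the nodes $u$ first appear in $v_i,v_{i-1},v_{i-2},\dots$. In round $t\le n$, the edge $(v_i,v_{i+1})$ carries the $t$-th message of $\Lambda_i$.
> 3. *Distribution.* Fix a shortest-path forest rooted at the nodes of $W$. In each round, each forest edge $(u,v)$ carries a message that $u$ holds and $v$ lacks, if one exists. A message assigned to this edge and round by Line 1 has priority if $v$ lacks it, and is cancelled otherwise.

**Theorem 1.** *Under Assumption 1, Algorithm 1 achieves set-consensus within $n-1+\operatorname{ecc}(W)$ rounds. Consequently,*

$$T(\mathcal G)\le\lfloor 3n/2\rfloor-2,\tag{2}$$

*and $T(\mathcal G)\le n-1$ if $\mathcal G$ is balanced. For every $n\ge2$, some network attains equality in (2).*

*Proof.* **Step 1: collection is feasible.** The $j$-th node of a block is at distance at most $j-1$ from $W$, so its message starts in round 1 or later. Two messages using one edge in the same round would reach the same node of $W$ in the same round, which the timing excludes. The edges of Lines 1 and 3 each have an end outside $W$, so they are not trail edges. Cancellations in Line 3 deprive no node of a message.

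**Step 2: circulation is feasible.** We show by induction on $t$ that, for every $i$, node $v_i$ holds the $t$-th message $w$ of $\Lambda_i$ after round $t-1$. Let $w\in L_u$. If $u=v_i$, this follows from Line 1.

Otherwise let $i_0<i$ be the last index with $v_{i_0}=u$, and let $j\in(i_0,i]$ be the first index with $v_j=v_i$. The blocks that precede $L_u$ in $\Lambda_{j-1}$ belong to $v_{i_0+1},\dots,v_{j-1}$. Those that precede it in $\Lambda_i$ belong to $v_{i_0+1},\dots,v_i$, which is a strictly larger set of nodes. Thus $w$ has a position $t'<t$ in $\Lambda_{j-1}$. By induction it is sent to $v_j=v_i$ in round $t'$.

**Step 3: distribution finishes in time.** Step 2 gives $|\mathcal I_u(t)|\ge\min\{n,t+1\}$ for the nodes $u$ of $W$. On a forest edge $(u,v)$, Line 3 gives

$$|\mathcal I_v(t)|\ge\min\{|\mathcal I_v(t-1)|+1,\ |\mathcal I_u(t-1)|\}.$$

Induction on $t$ yields $|\mathcal I_v(t)|\ge\min\{n,\,t+1-\operatorname{dist}(W,v)\}$, which proves the first assertion.

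Lemma 1 now gives (2). A balanced, strongly connected network has an Euler tour, for which $\operatorname{ecc}(W)=0$. Equality in (2) is attained by the directed cycle if $n\le3$, and by Example 1 in Section 5 if $n\ge4$. ∎

**Remark 1 (Relation with the DSF).** Undirected networks are balanced, so Theorem 1 recovers the bound $n-1$ of the DSF. It also shows that this bound does not require any link to be reversible.

## 4. Set-consensus over Highly Connected Networks

This section determines how much connectivity helps.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1:*

*(a) if $\mathcal G$ is $\kappa$-node-connected, then $T(\mathcal G)\le Cn/\kappa$;*

*(b) if $\mathcal G$ is $\lambda$-edge-connected, then $T(\mathcal G)\le Cn/\sqrt\lambda$.*

To treat both cases together, set

$$(k,h)=\begin{cases}(\kappa,\ n/\kappa)&\text{in case (a)},\\ (\lambda,\ n/\sqrt\lambda)&\text{in case (b)},\end{cases}\qquad d=\lceil k/2\rceil .$$

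Every in-degree is at least $k$. Moreover $1\le n/k\le h$ and $k-d+1\ge d$.

### 4.1 The Selection of Hubs

**Lemma 2.** *In any directed network on $n$ nodes with in-degrees at least $d$, there is a set $H_0$ with $|H_0|\le2n/d$ such that $\delta(v)=\operatorname{dist}(H_0,v)$ satisfies*

$$\sum_v\delta(v)\le2n,\qquad \sum_v\delta(v)^2\le6n,\qquad \max_v\delta(v)\le2+\log_2(n/d).$$

*Proof.* While some node has more than $d/2$ unmarked out-neighbors, add it to $H_0$ and mark them. This happens at most $2n/d$ times.

Let $U_j=\{v:\delta(v)\ge j\}$. For $j\ge2$, the nodes of $U_j$ are unmarked and their in-neighbors lie in $U_{j-1}$. Counting the edges with head in $U_j$ gives $d|U_j|\le(d/2)|U_{j-1}|$. Hence $|U_j|\le2^{1-j}n$ for all $j\ge1$.

The two sums equal $\sum_{j\ge1}|U_j|\le2n$ and $\sum_{j\ge1}(2j-1)|U_j|\le6n$. Finally, if $j\ge2$ and $U_j\ne\emptyset$, then $d\le|U_{j-1}|\le2^{2-j}n$. ∎

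### 4.2 Small Trees of Low Cost

The next lemma is the core of the proof. Its costs will serve as dual variables for edge congestion.

**Lemma 3.** *In either case of Theorem 2, let $r\in\mathcal V$, let $R\subseteq\mathcal V$ have at most $4h$ nodes, and let $c\ge0$ be edge costs with $c(\mathcal E)=kh$. Then some out-tree $F$ with root $r$ contains $R$ and satisfies*

$$|F|+c(F)\le73h,$$

*where $|F|$ is its number of edges.*

*Proof.* Call the $d$ least costly edges into each node *cheap*, breaking ties arbitrarily. A cheap edge into $v$ costs at most a fraction $1/(k-d+1)\le2/k$ of the total cost of the edges into $v$. Hence

$$c(B)\le2h\quad\text{for every forest $B$ of cheap edges.}\tag{3}$$

We will use the submodular inequality

$$\rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y),\tag{4}$$

which holds separately for the contribution of each edge.

**Step 1: reduce to a fractional problem.** Suppose that we have a set of *hubs* $H\supseteq R\cup\{r\}$, a forest $B$ of cheap edges rooted at $H$, a subset $F_0\subseteq B$, and weights $x\ge0$ on $\mathcal E$. Let $\delta'(u)$ be the number of edges outside $F_0$ on the path of $B$ from a root to $u$. Suppose also that:

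- **(P1)** If a nonempty $X\subseteq\mathcal V\setminus\{r\}$ contains the $B$-root of each of its nodes, then the edges entering $X$ have total weight at least 1.
- **(P2)** $|F_0|+\sum_{e=(u,v)}x_e\big(1+c_e+\delta'(u)\big)\le71h$.

We show that the lemma follows. For every non-hub $v$, add a virtual edge from its $B$-root to $v$, with weight 1 and price 0. Give each original edge $e=(u,v)$ the price $1+c_e+\delta'(u)$. By (P1), every nonempty set avoiding $r$ is now entered by weight at least 1. Lemma A.1 and (P2) give a spanning out-tree $A$ with root $r$ and price at most $71h-|F_0|$.

Let $F'$ consist of $F_0$, the original edges of $A$, and the $B$-paths to the tails of those edges. By (3), $|F'|+c(F')\le73h$.

Consider the path in $A$ from $r$ to a hub. Virtual edges start at hubs and end at non-hubs, so each virtual edge on this path is followed by an original edge. It can therefore be replaced by a $B$-path contained in $F'$. Thus all hubs are reachable from $r$ in $F'$, and $F'$ contains the required tree.

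**Step 2: construct the weights in case (a).** Apply Lemma 2 to the cheap edges and put $H=H_0\cup R\cup\{r\}$, so that $|H|\le9h$. Let $B_0$ be a shortest-path forest of cheap edges rooted at $H$. Write $z(v)$ and $\delta(v)$ for the root and the depth of $v$ in $B_0$. The bounds of Lemma 2 still hold, since enlarging $H_0$ only decreases distances.

Form an auxiliary network as follows.

- Split each non-hub $v$ into two nodes $v^-,v^+$, joined by one edge $(v^-,v^+)$. For a hub, put $v^-=v^+=v$.
- Represent each $(u,v)\in\mathcal E$ by an *original* edge $(u^+,v^-)$.
- For each non-hub $v$, add one *extra* edge $(z(v),v^-)$.

Call a set of auxiliary nodes *admissible* if it contains a hub and avoids $r$. By Menger's theorem, every admissible set has $\rho\ge\kappa$. Delete original edges one at a time as long as this remains true, and let $\mathcal E_0$ be the original edges that remain.

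Call an admissible set *tight* if $\rho=\kappa$. Each edge of $\mathcal E_0$ enters a tight set. By (4), the intersection of tight sets that share a hub is tight.

Let $v$ be a hub. Choose a tight set for each edge of $\mathcal E_0$ into $v$. These sets share $v$, and all these edges enter their intersection. So there are at most $\kappa$ such edges.

Now let $v$ be a non-hub, and let $X\ni v^-$ be tight. At most one edge enters $X$ at $v^-$. Otherwise, since $v^-$ has only one outgoing edge, the admissible set $X\setminus\{v^-\}$ would have $\rho<\kappa$. In particular, if an original edge enters $X$ at $v^-$, then the extra edge does not, and so $z(v)\in X$.

If two edges of $\mathcal E_0$ ended at $v^-$, their tight sets would therefore share the hub $z(v)$. Both edges would enter the tight intersection at $v^-$, which is impossible. We conclude that

$$|\mathcal E_0|\le n+\kappa|H|\le10n.$$

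Let $N_e$ be the number of nodes whose $B_0$-path contains $e$, and define

$$x_e=\min\Big\{1,\ \frac{\mathbf 1[e\in\mathcal E_0]+N_e}{\kappa}\Big\}.$$

The auxiliary network has $\kappa$ edge-disjoint paths from $r$ to any other hub. Replace their extra edges by $B_0$-paths. This gives $\kappa$ walks in $\mathcal G$ that together use each edge $e$ at most $\mathbf 1[e\in\mathcal E_0]+N_e$ times. Hence every set that contains a hub and avoids $r$ is entered by weight at least 1. In particular, (P1) holds for *every* forest $B$ rooted at $H$.

Since $\sum_eN_e=\sum_v\delta(v)\le2n$ and $x_e\le1/\kappa+\mathbf 1[e\in B_0]$, we also have

$$\sum_ex_e\le12h,\qquad\sum_ec_ex_e\le h+c(B_0)\le3h.\tag{5}$$

**Step 3: construct the forest in case (a).** The weights may be concentrated at deep nodes of $B_0$, so we need a different forest. With $x$ fixed, sample each node $u$ independently with probability $\min\{1,\delta(u)/d\}$. Let $F_0$ be the union of the $B_0$-paths to the sampled nodes. Then

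$$\mathbb E|F_0|\le\sum_u\delta(u)^2/d\le12h.$$

Extend $F_0$ to a forest $B$ rooted at $H$ by a shortest-path forest of cheap edges grown from $H$ and the nodes of $F_0$.

Consider a node $v$ with $\delta(v)=j\ge1$. Each of its $d$ cheap in-neighbors has depth at least $j-1$, so the probability that none of them is sampled is at most $\exp(1-j)$. If one is sampled, then $\delta'(v)\le1$, and in any case $\delta'(v)\le j$. Therefore

$$\mathbb E\,\delta'(v)\le1+(j-1)\exp(1-j)\le2.$$

For hubs, $\delta'=0$. By (5), the left side of (P2) has expectation at most $12h+12h+3h+24h=51h$. Some outcome thus satisfies (P2), which completes case (a).

**Step 4: construct the weights and the forest in case (b).** Sample each node with probability $(\ln d)/d$, and add every node that has no sampled cheap in-neighbor. Some outcome has at most $n(1+\ln d)/d\le2n/\sqrt d\le3h$ nodes. Adding $R$ and $r$ gives a set $H$ with $|H|\le8h$. Let $B$ join each non-hub to a hub by one cheap incoming edge, and let $F_0=\emptyset$. Then $\delta'\le1$.

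Add $\lambda+1$ extra copies of each edge of $B$ to $\mathcal G$. Delete original edges as long as every nonempty $X\subseteq\mathcal V\setminus\{r\}$ has $\rho(X)\ge\lambda$, and let $\mathcal E_0$ be those that remain. Put $x_e=\mathbf 1[e\in\mathcal E_0]/\lambda$. The sets in (P1) are entered by no extra edge, so (P1) holds.

It remains to count $\mathcal E_0$. Call a nonempty $X\subseteq\mathcal V\setminus\{r\}$ *tight* if $\rho(X)=\lambda$. No extra edge enters a tight set, so every tight set contains a hub. Each edge of $\mathcal E_0$ enters a tight set.

Among the lists of $|\mathcal E_0|$ tight sets such that each edge of $\mathcal E_0$ enters a listed set, choose one that maximizes $\sum|X|^2$. Suppose two listed sets $X,Y$ intersect and neither contains the other. Then $X\cap Y$ and $X\cup Y$ are tight, and (4) holds with equality for every edge. Replacing $X,Y$ by these two sets keeps the list valid and increases the sum, a contradiction. Hence any two listed sets are disjoint or nested.

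Discard repeated sets and order the rest by inclusion. There are at most $|H|$ minimal sets, and so at most $|H|$ sets with two or more children. The family thus splits into at most $2|H|$ chains $X_1\subset\dots\subset X_m$ in which each set is the only child of the next. The sets $Y=X_m\setminus X_1$ of different chains are disjoint.

Fix a chain. At most $2\lambda$ edges enter $X_1$ or $X_m$. Any other edge that enters some $X_i$ has both ends in $Y$. Number the nodes of $Y$ from 1 so that each $X_i\cap Y$ is an initial segment. Such an edge then runs from a node $q$ to a node $p<q$. Let $s=\lceil\sqrt\lambda\rceil$.

- Suppose $[p,q]$ contains no multiple of $s$. Then $q-p<s$. As $\mathcal G$ has no parallel edges, there are at most $(s-1)|Y|$ such edges.
- Suppose $[p,q]$ contains a multiple $g$ of $s$, and let $X_j$ be the smallest set of the chain that contains node $g$. The edge enters $X_j$ if $i\ge j$, and $X_{j-1}$ otherwise. There are at most $2\lambda|Y|/s$ such edges.

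Summing over the chains gives $|\mathcal E_0|\le4\lambda|H|+3n\sqrt\lambda\le35\lambda h$. The left side of (P2) is therefore at most $2\cdot35h+c(\mathcal E)/\lambda=71h$. ∎

**Remark 2 (Origin of the techniques).** Uncrossing tight sets in a minimal network is classical; see Lovász (1973). The count along one chain in Step 4 adapts the bounds for a single unit-capacity flow of Even and Tarjan (1975) and Karger and Levine (1998). The hubs in that step form the usual random dominating set (Alon and Spencer 2016). Paying in full for the paths to a random sample follows the rent-or-buy idea of Gupta et al. (2003). Deriving tree packings from shallow trees of low cost, as we do below, follows Ghaffari (2015).

### 4.3 The Two-phase Schedule

The last ingredient is proved in Appendix B.

**Lemma 4.** *Let $\ell$ be a positive integer. Consider a family of out-trees in $\mathcal G$, each with one message at its root. If each tree has at most $\ell^2$ edges and each edge lies in at most $\ell^2$ trees, then every message can be delivered to all nodes of its tree in $\mathcal O(\ell^2)$ rounds.*

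*Proof of Theorem 2.* **Step 1: choose the forests.** We construct $d$ edge-disjoint forests $B_1,\dots,B_d$. After $i-1$ forests have been removed, all in-degrees are still at least $k-d+1\ge d$. Lemma 2, applied to the remaining edges, gives a forest $B_i$ of depth at most $2+\log_2(2h)$, rooted at a set $R_i$ with $|R_i|\le4h$.

Divide the messages into $d$ groups of size at most $\lceil n/d\rceil\le2h+1$. The first phase delivers group $i$ to every node of $R_i$. The second phase pipelines group $i$ down $B_i$, for all $i$ in parallel, and takes $\mathcal O(h)$ rounds. It remains to schedule the first phase.

**Step 2: spread each message over many trees.** Let the message of node $r$ belong to group $i$. Let $\mathcal F_r$ be the family of out-trees with root $r$ that contain $R_i$ and have at most $73h$ edges. For any probability vector $\pi$ on $\mathcal E$, Lemma 3 with $c=kh\pi$ gives $F\in\mathcal F_r$ with $\pi(F)\le73/k$. By the minimax theorem, there is a distribution $y_r$ on $\mathcal F_r$ under which every edge appears with probability at most $73/k$. Summed over all $r$, the expected load of an edge is at most $73h$.

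**Step 3: select one tree per message.** Put $t=73h$. Form a matrix with a column for each pair $(r,F)$ with $F\in\mathcal F_r$, and a row for each edge and each node. Column $(r,F)$ has entry 1 in the rows of the edges of $F$, entry $-t$ in row $r$, and zeros elsewhere.

Apply Lemma A.2 to the vector with entries $2y_r(F)$, and let $\hat y$ be the resulting nonnegative integer vector. Row $r$ gives $-t\sum_F\hat y_{r,F}\le-2t+t$, so at least one tree is selected for $r$. Keep one of them. The edge rows show that every edge lies in at most $3t$ selected trees.

Lemma 4 with $\ell=\lceil\sqrt{3t}\rceil$ now completes the first phase in $\mathcal O(h)$ rounds. ∎

**Remark 3 (Consequence for DAN-LA).** Replacing the DSF by these schedules leaves the iterates of DAN-LA and its message size unchanged. After one preliminary run of DF, each iteration takes at most

$$\min\{\lfloor3n/2\rfloor-2,\ Cn/\kappa,\ Cn/\sqrt\lambda\}$$

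rounds. Our constant $C$ is large, so the last two terms help only when the connectivity is large.

**Remark 4 (Comparison with coding).** If relays may form exact linear combinations of messages, then $n-1$ rounds suffice on every strongly connected network (Sundaram and Hadjicostis 2008; see also Ahlswede et al. 2000). By Theorem 1, restricting the nodes to forwarding increases the worst-case time by a factor that tends to exactly $3/2$.

## 5. Worst-case Examples

**Example 1.** *For all $\kappa\ge1$ and $m\ge4$, there is a $\kappa$-node-connected network with $n=\kappa m$ nodes and $T(\mathcal G)\ge\lfloor3n/(2\kappa)\rfloor-2$.*

Start with an edge $(a,b)$ and two paths from $b$ to $a$. Their interiors are disjoint and have $\lfloor m/2\rfloor-1$ and $\lceil m/2\rceil-1$ nodes. Take $\kappa$ copies of this network, and join any two copies of the same node in both directions. After fewer than $\kappa$ nodes are deleted, one copy of the network is intact, and every other remaining node is joined to it in both directions. So the network is $\kappa$-node-connected.

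The $\kappa(m-1)$ messages that do not start at a copy of $b$ must each cross one of the $\kappa$ copies of $(a,b)$. One of them therefore crosses none of these edges before round $m-1$. For at least one of the two paths, this message starts outside all copies of the interior, and can enter them only from a copy of $b$. It needs at least $\lfloor m/2\rfloor-1$ further rounds to reach the last interior node. This gives the stated bound, and $\kappa=1$ gives equality in (2).

**Example 2.** *For all $\lambda\ge1$ and $n\ge4(\lambda+1)$, there is a $\lambda$-edge-connected network with $T(\mathcal G)\ge n/(4\sqrt\lambda)$.*

Let $s=\lceil\sqrt\lambda\rceil$ and $m=1+\lfloor(n-2\lambda-2)/s\rfloor$. Divide the nodes into layers $V_0,\dots,V_m$, with $s$ nodes in each inner layer and at least $\lambda+1$ in each end layer. Include all edges from $V_i$ to $V_j$ whenever $j\le i+1$.

Suppose that fewer than $\lambda$ edges leave a nonempty set $X\subsetneq\mathcal V$. The end layers are complete, so $X$ splits neither of them. Every node has edges to all of $V_0$ and from all of $V_m$, which forces $V_0\subseteq X$ and $V_m\cap X=\emptyset$.

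Now label $s$ nodes in each layer by $1,\dots,s$. The paths with labels $p,q,p,q,\dots$ are $s^2\ge\lambda$ edge-disjoint paths from $V_0$ to $V_m$, a contradiction. So the network is $\lambda$-edge-connected. A message from $V_0$ needs $m\ge n/(2s)\ge n/(4\sqrt\lambda)$ rounds to reach $V_m$.

Theorem 2(a) is also optimal up to a constant on every individual network whose minimum in-degree is $\mathcal O(\kappa)$, because each node must receive $n-1$ messages.

## 6. Conclusion

We have determined the worst-case time for set-consensus by forwarding over directed networks. It is exactly $\lfloor3n/2\rfloor-2$ under strong connectivity, of order $n/\kappa$ under node connectivity $\kappa$, and of order $n/\sqrt\lambda$ under edge connectivity $\lambda$. We leave open whether $3/2$ is the right leading constant for every $\kappa$, and whether the same bounds can be met without first learning the topology.

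## Appendix A. Technical Lemmas

**Lemma A.1** (Edmonds 1967; Fulkerson 1974). *Let $x\ge0$ be edge weights on a directed multigraph such that every nonempty set avoiding $r$ is entered by weight at least 1. For any prices $p\ge0$, some spanning out-tree with root $r$ has price at most $\sum_ep_ex_e$.*

**Lemma A.2** (Karp et al. 1987). *Let $t>0$. Suppose that in every column of a real matrix $M$, the positive entries sum to at most $t$ and the negative entries sum to at least $-t$. Then the entries of any real vector $y$ can be rounded up or down to give an integer vector $\hat y$ with $(M\hat y)_i\le(My)_i+t$ for all $i$.*

**Lemma A.3** (Leighton et al. 1994). *Suppose packets are assigned simple directed paths of length at most $D$, and each edge lies on at most $Q$ paths. Then all packets can be delivered along their paths in $\mathcal O(Q+D)$ rounds, with at most one packet per edge in each round.*

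## Appendix B. Proof of Lemma 4

We follow the method of Haeupler et al. (2021), whose bound contains an additive term $\log^2n$. Since our trees are small, the local lemma can replace their union bound, and this term disappears.

In each tree, continue the edge into every non-leaf node by the edge to a child with the largest subtree. This partitions the edges into paths. Cut each path, from its start, into *segments* of $\ell$ edges, the last one possibly shorter.

Whenever a route from the root switches paths, the size of the current subtree at least halves. The route therefore meets at most $1+\log_2(\ell^2+1)$ paths, each in an initial piece, and at most $\ell+1+\log_2(\ell^2+1)\le4\ell$ segments. Define the *level* of a segment as the number of segments met on the route from the root to its last node.

Give each tree an independent uniform delay in $\{1,\dots,\ell\}$. Assign each segment to the *frame* numbered by its level plus this delay. There are at most $5\ell$ frames.

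For a fixed edge and frame, the probability that at least $6\ell$ segments use this edge in this frame is at most

$$\binom{\ell^2}{6\ell}\ell^{-6\ell}\le(\mathrm e/6)^{6\ell}\le2^{-6\ell}.$$

This event depends on at most $\ell^2$ delays, and each delay affects at most $5\ell^3$ such events. Thus each event shares a delay with at most $5\ell^5$ events, including itself. Since $\ell\le2^{\ell-1}$, we have $\mathrm e\cdot5\ell^5\cdot2^{-6\ell}<1$. By the Lovász local lemma (Alon and Spencer 2016), some choice of delays avoids all the events.

Execute the frames in order. The first node of each segment is either the root or was reached in the preceding frame, so it already holds the message. By Lemma A.3, each frame takes $\mathcal O(\ell)$ rounds, for a total of $\mathcal O(\ell^2)$. ∎
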